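# AN AUCTION ALGORITHM FOR MINIMUM COST NETWORK FLOW WITH Õ(N^{4/3}) BIDS ON THE UNCAPACITATED ARCS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $O(N^3\log(NC))$ bound of Bertsekas and Castañon for their network auction algorithm rests on a count of $O(N^2\log(NC))$ price rises, which in the assignment problem are produced by bids. We study the number of bids needed when the capacitated arcs are given explicitly and each uncapacitated arc can be learned only through a bid of its start node. For integer data, we give a randomized algorithm that always finds an optimal flow, assuming one exists, with $\tilde O(N^{4/3})$ expected bids. The notation hides powers of the logarithms of $N$ and of the data. The result covers the assignment, transportation, and $k$ node-disjoint shortest path problems. The best earlier bound known to us is $O(N^{3/2})$, even for unweighted bipartite matching, where its improvement was posed as an open problem by Nisan. If the end nodes of arcs may also bid, $\tilde O(N)$ expected bids suffice.

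## 1. INTRODUCTION

Consider a directed graph with $N$ nodes, an arc set $\mathcal A$, and at most one arc for each ordered pair of nodes. The minimum cost flow problem is

$$\text{minimize}\quad \sum_{(i,j)\in\mathcal A}a_{ij}x_{ij}\tag{LNF}$$

subject to

$$\sum_{j}x_{ij}-\sum_{j}x_{ji}=s_i\quad\text{for all nodes } i,\qquad b_{ij}\le x_{ij}\le c_{ij}\quad\text{for all }(i,j)\in\mathcal A.$$

An arc with $b_{ij}=0$ and $c_{ij}=\infty$ is called *uncapacitated*. All other data are integers. The remaining arcs are called *capacitated*, and their number is $A_c$. We are given a bound $C\ge1$ on the magnitudes of the costs, and a bound $U\ge1$ on the magnitudes of the supplies and finite flow bounds. The notation $\tilde O$ hides a fixed power of $\log(NCU)$. We assume throughout that (LNF) has an optimal solution.

For a price vector $p$, the *reduced cost* of an arc $e=(i,j)$ is $r_e(p)=a_{ij}+p_j-p_i$. We call $p$ *dual feasible* if $r_e(p)\ge0$ on every uncapacitated arc. The dual problem is to maximize

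$$q(p)=\sum_i s_ip_i+\sum_{e\text{ capacitated}}\min\{r_e(p)b_e,\ r_e(p)c_e\}$$

over such $p$. If $x$ is a feasible flow and $p$ is dual feasible, then

$$\sum_e a_ex_e-q(p)\ \ge\sum_{e\text{ uncapacitated}}r_e(p)x_e\ \ge\ 0, \tag{1}$$

and the left side vanishes for an optimal pair.

Bertsekas and Castañon [BeC91] extended the auction algorithm of [Ber79] to (LNF). Their main result (Props. 5 and 6) is an $O(N^3\log(NC))$ time bound. Its proof allows $O(N^2\log(NC))$ price rises, each of which makes a node go through its arcs. On dense graphs these operations alone account for the whole bound.

The running time has since been reduced to $\tilde O(N|\mathcal A|)$ [GoT90], to almost linear [CKL22], and recently to nearly linear [Wic26]. A combinatorial $N^{2+o(1)}$ algorithm is given in [HJS26]. These methods work with the entire arc list. An auction, by contrast, learns about the arcs only by asking nodes for their best choice at given prices, and the number of such questions is much less well understood.

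**Definition 1:** In a *bid*, one node $i$ is shown numbers $\pi_j\in\mathbb Q\cup\{\infty\}$. If $a_{ij}+\pi_j<0$ for some uncapacitated arc $(i,j)$, the node returns such an arc minimizing $a_{ij}+\pi_j$, together with its cost. Otherwise it returns nothing. Ties are broken arbitrarily, and the numbers shown may differ from bid to bid. A *reverse bid* (cf. [BCT93]) is the same operation on the incoming arcs of a node.

For unweighted bipartite matching, a bid amounts to a demand query in the sense of Nisan [Nis21]. He gave an $O(N^{3/2})$ upper bound, and his main open problem was to improve it or to prove a lower bound. Blikstad et al. [BBE22] reached $\tilde O(N)$ with queries that address all nodes at once, and left the demand query problem open. Revealing the entire graph takes order $N^2$ bids. The streaming algorithm of [BSW26] makes $\tilde O(\sqrt N)$ passes over all arcs, so it too consults the nodes about $N^{3/2}$ times.

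In this paper we show that when the capacitated arcs are given explicitly, (LNF) can be solved exactly with $\tilde O(N^{4/3})$ expected bids. This answers Nisan's question by improving the upper bound, and it does so with costs and supplies. With reverse bids the count falls to $\tilde O(N)$.

The improvement over the state of the art is in the number of bids. The expected running time of the main algorithm is $\tilde O(N^{7/3}+N^{2/3}A_c)$. For polynomially bounded data this is below the bound of [BeC91], but it is above that of [Wic26]. Unlike the algorithm of [BeC91], ours is randomized, lets prices fall, and depends on $\log U$.

The algorithm reduces (LNF) to a small number of problems in which the prices must travel a total of $\tilde O(N)$ suitably chosen units. A node whose price rises can cheaply be asked to bid again. A falling price is harder, since any node may have an arc into the falling node. We therefore let most prices fall only slowly, and consult all nodes only about $T$ times. Nodes with about $T$ or fewer relevant incoming arcs have these arcs revealed, at a total cost of about $NT$ bids. When another node holds up progress, we find $T$ of its predecessors and consult them frequently from then on. On average each of them has about $T$ units to travel, so progress can be held up only about $N/T^2$ times. This leads to $T\approx N^{1/3}$.

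Several ingredients come from earlier work.

- The relaxation of the dual constraints is the $\epsilon$-complementary slackness of [Ber79], here with a random $\epsilon$ for each arc. Its analysis uses memorylessness, as with the exponential shifts of [MPX13].
- Limits and $\ell_1$ penalties on price changes come from stabilized column generation [MHB75], [MVD99].
- Expander decompositions are used to track prices in [BLN20]. A barrier is used to bound the weighted variation of the price change in [Wic26], where the change is then written in fixed coordinates of small $\ell_1$ norm.
- The sampling of constraints follows [Cla95] and [Ass24], the separation of low and high degrees follows [BeCh16], and the cost perturbation is in the spirit of [MVV87].

Section 2 gives a generic descent method with two speeds, which is the main new step. Section 3 builds the network algorithm from it, Section 4 contains the complexity analysis, and Section 5 treats special cases.

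## 2. BASIC OPERATIONS AND THE GENERIC DESCENT

Given a node $i$ and thresholds $t_j$, we can *list* the uncapacitated arcs $(i,j)$ with $a_{ij}<t_j$. We show $\pi_j=-t_j$, and after each answer we set the corresponding $\pi_j$ to $\infty$. This takes one bid more than the number of arcs listed, and it can be stopped early. Weak inequalities can be used too, since the costs are integers.

We assume that $N$ is large and that $\log(NCU)\le N$, since otherwise we can afford to list all arcs. *High probability* means at least $1-N^{-c}$ for a constant $c$ as large as we wish. We use two results from the literature.

**Proposition 1** ([Wic26], Theorem 2.1)**:** A minimum cost flow problem with $n$ nodes, $m$ arcs, and integer data of magnitude at most $B$ can be solved in $O((n+m)\log^{O(1)}(n+B))$ expected time. The algorithm returns an integer optimal flow and integer optimal prices, or detects infeasibility.

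This result affects only our time bounds. Any polynomial algorithm gives the same number of bids.

**Proposition 2** ([ADK25], Theorem 3.2, with unit vertex measure and constant expansion)**:** Given an undirected graph with $n$ nodes, one can find in nearly linear time, with high probability, a partition of the nodes with the following properties. There are $O(n\log^2n)$ edges between different parts. For every part $X$ and every $Z\subset X$, at least $\min\{|Z|,|X\setminus Z|\}$ edges join $Z$ to $X\setminus Z$.

For a partition $\mathcal P$ and a vector $d$ on the nodes, define the seminorm

$$\|d\|_{\mathcal P}=\sum_{X\in\mathcal P}\ \min_{o\in\mathbb R}\sum_{i\in X}|d_i-o|.$$

The term of a part $X$ equals the integral over $t$ of $\min\{|Z_t|,|X\setminus Z_t|\}$, where $Z_t=\{i\in X\mid d_i>t\}$. Hence the partition of Prop. 2 satisfies

$$\|d\|_{\mathcal P}\le\sum_{\text{edges }\{i,j\}}|d_i-d_j|\qquad\text{for all }d. \tag{2}$$

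### The Generic Descent

Let $\Phi(z)$ be a known polyhedral convex function that is bounded below and may take the value $+\infty$. Let $y(z)$ be a known affine map into $\mathbb R^M$, whose indices we call *coordinates*.

Some ordered pairs $e=(u,v)$ of coordinates are *links*, and each link has a *length* $\lambda_e\in[0,2K]$. The links are initially unknown. The links out of a coordinate with lengths below given thresholds can be listed as above, and a link that has been listed is called *discovered*.

Here $K$ is a power of two equal to a sufficiently large multiple of $\log N$. We also use a parameter $\kappa>0$ and integers $D$ and $T$ with $T\ge2K$ and $T^3\ge D$. The numbers $M$, $D$, $T$ are at most fixed powers of $N$. We assume:

**Assumption 1:** We are given $z^0$ with $\Phi(z^0)<\infty$ and $y(z^0)=0$.

**Assumption 2:** There is a point $z^*$, unknown but fixed in advance, with $\Phi(z^*)<\infty$. The vector $y^*=y(z^*)$ satisfies $\|y^*\|_1\le D$, and $y^*_u-y^*_v\le\lambda_e$ for every link $e=(u,v)$.

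**Assumption 3:** If $y_u(z)-y_v(z)\le\lambda_e+K$ for every link $e=(u,v)$, then $\Phi(z^0)-\Phi(z)\le60\kappa D$.

The descent starts by drawing, independently for each ordered pair $e$, an integer $\theta_e\le K$ with $\Pr[\theta_e\le n]=2^{n-K}$ for all integers $n\le K$. With high probability all $\theta_e\ge2$. For a link we put $\rho_e=\lambda_e+\theta_e$.

Next, each coordinate lists up to $T$ outgoing links. Those that reach $T$ are called *capped*. Initially every coordinate is also *slow* and *ordinary*. A coordinate that stops being ordinary is called *watched*.

The descent generates points $z^1,z^2,\dots$, and we write $y^t=y(z^t)$.

**Definition 2:** To *poll* a coordinate $u$ at the current point $y$ is to list the undiscovered links $e=(u,v)$ with $y_u-y_v>\rho_e-5$.

**Definition 3:** The $t$th *move* finds a minimizer $z^t$ of $\Phi(z)+\kappa\|y(z)-y^{t-1}\|_1$, subject to $y_u-y_v\le\rho_e$ for the discovered links and to the limits

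$$y_v\le\max\{y^{t-1}_v,-T^2\}+1\qquad\text{if $v$ is capped},\tag{3}$$

$$y_v\ge\min\{y^{t-1}_v,T^2\}-1\qquad\text{if $v$ is floored},\tag{4}$$

$$y_v\ge\min\{y^{t-1}_v,T\}-1/T\qquad\text{if $v$ is slow}.\tag{5}$$

The floored coordinates are specified in Step 1 below. The move also finds optimal multipliers $\alpha^t_v,\bar\alpha^t_v,h^t_v\ge0$ for (3), (4), (5), respectively. They are taken to be zero for absent limits.

The descent consists of $T$ sweeps.

**Typical Sweep of the Generic Descent**

**Step 1:** Perform $K$ trials. In each, mark every pair $(u,v)$ with $u$ ordinary and $v$ slow independently with probability $1/(2T)$. A slow $v$ *passes* the trial if some marked pair $(u,v)$ is a link. Every slow $v$ that fails at least one trial stops being slow, and all links into it from ordinary coordinates are listed. The coordinates that remain slow after Step 1 of the first sweep are called *floored* from then on.

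**Step 2:** Perform $T$ moves. Before the first of them, poll all coordinates. Before each of the others, poll every $u$ that is watched, or has $y_u>T$, or differs by at least 1 from its value at its last poll.

**Step 3:** Let $H$ be the sum of the vectors $h^t$ of this sweep. If $H\ne0$, draw a coordinate $v$ with probability $H_v/\|H\|_1$. Find $T$ ordinary coordinates that have links into $v$, and make them watched.

Let $\Delta=\Phi(z^0)-\Phi(z^{T^2})$, and let $\Delta_n$ be the decrease of $\Phi$ in sweep $n$. Each $\Delta_n$ is nonnegative, so at least $T/2$ sweeps have $\Delta_n\le2\Delta/T$. At the end we choose one of these uniformly at random, and denote by $B$ the set of its moves.

**Lemma 1:** If all $\theta_e\ge2$, then every $y^t$ satisfies $y^t_u-y^t_v\le\rho_e$ for every link $e=(u,v)$. Furthermore,

$$\sum_t\|y^t-y^{t-1}\|_1\le\Delta/\kappa\le60D. \tag{6}$$

**Proof:** The first claim holds for $y^0=0$. Suppose it holds for $y^{t-1}$. Then $z^{t-1}$ is feasible for move $t$, so the move exists, and

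$$\Phi(z^t)+\kappa\|y^t-y^{t-1}\|_1\le\Phi(z^{t-1}). \tag{7}$$

Only undiscovered links need checking. If $e=(u,v)$ is undiscovered, then $u$ is capped and $v$ is floored. By (3) and (4), we have $y_u\le T^2$ and $y_v\ge-T^2$ at all times.

Suppose $u$ was polled just before move $t$. Then

$$y^t_u-y^t_v\le\max\{y^{t-1}_u,-T^2\}-\min\{y^{t-1}_v,T^2\}+2\le\max\{\rho_e-5,\,0\}+2\le\rho_e .$$

Otherwise, $u$ is ordinary and $y_u^{t-1}\le T$. It was last polled at a point $y^{t'}$ with $t-t'\le T$ and $|y_u^{t-1}-y_u^{t'}|<1$. Since $e$ is undiscovered and $u$ is ordinary, $v$ has been slow throughout. So (5) gives $y_v^t\ge\min\{y_v^{t'},T\}-1$, and

$$y^t_u-y^t_v\le\max\{y^{t-1}_u,-T^2\}-\min\{y^{t'}_v,T\}+2\le\max\{\rho_e-4,\,0\}+2\le\rho_e .$$

Finally, (6) follows by adding (7) over $t$ and using Assumption 3. **Q.E.D.**

**Lemma 2:** With high probability, the following hold.

(a) After Step 1 of each sweep, every slow coordinate has at least $T$ incoming links from ordinary coordinates.

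(b) The descent uses $\tilde O((M+D)T+T^4)$ bids.

**Proof:** Consider a slow coordinate with $d$ incoming links from ordinary coordinates. If $d<T$, it passes all trials with probability at most $2^{-K}$, which proves (a). If $d>4KT$, it fails some trial with probability at most $Ke^{-2K}$. Thus with high probability, at most $4KTM$ links are listed on account of coordinates that stop being slow.

A trial takes at most $2M$ bids: the ordinary coordinates list, one after another, their marked links into coordinates that have not yet passed. The listing at the end of Step 1 needs one list per ordinary coordinate, and Step 3 takes at most $M$ bids. The initialization and all executions of Steps 1 and 3 therefore take $O(KTM)$ bids.

Next we count the polls, by their four causes:

- At the starts of sweeps there are $MT$ polls.
- At most $T^2$ coordinates are watched, which gives at most $T^4$ polls.
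- By (6), at most $60D/T$ coordinates exceed $T$ at any time, which gives at most $60DT$ polls.
- By (6), at most $60D$ polls are caused by changes of value.

It remains to bound the number of links listed by the polls. Interpolate the points $y^t$ linearly. Let $\bar y_v$ start at 0, and reset it to $y_v$ whenever $|y_v-\bar y_v|$ reaches 1. This gives integer vectors $\bar y^t$ with $\|\bar y^t-y^t\|_\infty<1$ and with at most $60D$ unit changes in all. There are at most $(2MT^2+1)^{60D}$ such sequences.

For a sequence and a link $e=(u,v)$, put $m_e=\max_t(\bar y^t_u-\bar y^t_v)$. For the sequence that actually occurs, Lemma 1 gives $\rho_e>m_e-2$ for every link, and every link listed by a poll has $\rho_e<m_e+7$.

Now fix any sequence. The distribution of $\theta_e$ gives

$$\Pr[\rho_e<m_e-2]\ge2^{-9}\Pr[\rho_e<m_e+7].$$

Condition on the set of links with $\rho_e<m_e+7$. If it has at least $n$ members, the probability that none of them has $\rho_e<m_e-2$ is at most $e^{-n/512}$. A union bound over the sequences shows that, with high probability, the polls list $O(D\log N)$ links. **Q.E.D.**

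The next proposition says that the descent either decreases $\Phi$ substantially or is nearly optimal in comparison with $z^*$.

**Proposition 3:** Let Assumptions 1–3 hold. Except with probability $2D/T^3+N^{-c}$, the conclusions of Lemmas 1 and 2 hold, and there are subgradients $\xi^t\in\partial\Phi(z^t)$ such that

$$\frac1{|B|}\sum_{t\in B}\langle\xi^t,z^t-z^*\rangle\le\kappa D+9\Delta. \tag{8}$$

**Proof:** The optimality conditions of move $t$ give $\xi^t\in\partial\Phi(z^t)$ with the following property. For every $z$ that satisfies the constraints of the discovered links, and for $y=y(z)$,

$$\begin{aligned}\langle\xi^t,z^t-z\rangle\le{}&\kappa\big(\|y-y^{t-1}\|_1-\|y^t-y^{t-1}\|_1\big)\\&+\sum_v\alpha^t_v(y_v-y^t_v)+\sum_v(\bar\alpha^t_v+h^t_v)(y^t_v-y_v).\end{aligned}\tag{9}$$

A limit with a positive multiplier holds with equality. Taking $z=z^{t-1}$ and using convexity, we obtain

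$$\Phi(z^{t-1})-\Phi(z^t)\ge\|\alpha^t\|_1+\|\bar\alpha^t\|_1+\|h^t\|_1/T. \tag{10}$$

Now take $z=z^*$ in (9). By (6), the first term on the right is at most $\kappa\|y^*-y^t\|_1\le\kappa D+\Delta$.

A capped coordinate $v$ has $T$ outgoing links of length at most $T$. Averaging Assumption 2 over them gives $y^*_v\le T+D/T\le2T^2$. So if $\alpha_v^t>0$, equality in (3) gives $y^*_v-y^t_v\le3T^2$. A floored coordinate has $T$ incoming links by Lemma 2(a). In the same way, $\bar\alpha_v^t>0$ gives $y^t_v-y^*_v\le3T^2$.

For the slow coordinates, put $w_v=\max\{0,-y^*_v-T\}$. If $h^t_v>0$, then $y^t_v\le T$, so $y_v^t-y_v^*\le2T+w_v$.

For sweep $n$, let $\bar w_n=\langle H,w\rangle/\|H\|_1$, with $\bar w_n=0$ if $H=0$. By (10), $\|H\|_1\le T\Delta_n$. Averaging (9) over the sweep and using (10) yields

$$\frac1T\sum_{t\text{ in sweep }n}\langle\xi^t,z^t-z^*\rangle\le\kappa D+\Delta+(3T+\bar w_n)\Delta_n. \tag{11}$$

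We now bound $\bar w_n$. If $(u,v)$ is a link, then $y^*_u\le y^*_v+T$, so $|y^*_u|\ge w_v$. Hence the $T$ coordinates that become watched when $v$ is drawn contribute at least $Tw_v$ to $\|y^*\|_1$. Different sweeps use disjoint sets of coordinates. So the values $w_v$ of all drawn coordinates add up to at most $D/T$.

Given the history before the draw of sweep $n$, the expected value of $w_v$ is $\bar w_n$. Therefore

$$E\Big[\sum_n\bar w_n\Big]\le D/T,$$

where we count $\bar w_n$ as zero from the first sweep, if any, in which Lemma 2(a) fails.

The chosen sweep is uniform among at least $T/2$ sweeps, so the expectation of its $\bar w_n$ is at most $2D/T^2$. By Markov's inequality, $\bar w_n\le T$ except with probability $2D/T^3$. Since $\Delta_n\le2\Delta/T$, inequality (11) then gives (8). **Q.E.D.**

### The Descent with Reverse Bids

If incoming links can also be listed, one speed is enough. We draw the $\theta_e$ as before and make $8D$ moves, with (3)–(5) replaced by $|y_v-y_v^{t-1}|\le1$ for all $v$. A poll now covers both incoming and outgoing links. Each coordinate is polled at the start, and again whenever it differs by at least 1 from its value at its last poll. The set $B$ consists of one move with the smallest decrease of $\Phi$, and $\Delta$ is the total decrease.

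**Proposition 4:** Under Assumptions 1–3, with high probability this variant uses $\tilde O(M+D)$ bids and reverse bids, and satisfies the conclusions of Lemma 1 and inequality (8).

**Proof:** An undiscovered link $(u,v)$ had $y_u-y_v\le\rho_e-5$ at the later of the last polls of $u$ and $v$. Since then, one of the two coordinates has changed by less than 1 and the other by less than 2. The next move adds at most 2 to the difference. This gives the first claim of Lemma 1, and (6) follows as before.

There are at most $M+60D$ polls. By the argument of Lemma 2, they list $O(D\log N)$ links.

As in (10), the multipliers of the limits in the chosen move add up to at most $\Delta/(8D)$. Since $\|y^*-y^t\|_\infty\le61D$, the analogue of (9) gives $\langle\xi^t,z^t-z^*\rangle\le\kappa D+\Delta+61\Delta/8$. **Q.E.D.**

## 3. THE NETWORK ALGORITHM

### Preparing the Network

For each node $i$, we add a node $i'$ of zero supply, and let the uncapacitated arcs out of $i$ start at $i'$ instead. We also add an arc $(i,i')$ with zero cost and flow range $[0,\bar U]$, where

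$$\bar U=\sum_i|s_i|+2\sum_{e\text{ capacitated}}\max\{|b_e|,|c_e|\}.$$

This leaves the optimal cost unchanged. Indeed, directed cycles of uncapacitated arcs have nonnegative cost, so some optimal flow uses no such cycle. That flow sends at most $\bar U$ along the uncapacitated arcs out of any node.

Let $Y$ be the least power of two with $Y\ge8N^2$. We multiply all costs by $2NY$. For each pair $(i',j)$ we draw an independent uniform integer in $[0,Y)$, and add it to the cost of the uncapacitated arc on that pair, if there is one.

The added terms change the cost of a simple residual cycle by less than $2NY$. So a flow that is optimal for the new costs is also optimal for the old ones. Thresholds on the new costs translate into thresholds on the old ones, so arcs can be listed as before. From now on, $a$, $r$, and $q$ refer to the modified network.

Let $P$ be the least power of two that is at least $2N(2NYC+Y)$. Shortest distances in an optimal residual network give an optimal price vector $p^*$ with $\|p^*\|_\infty\le P$. We fix it for the analysis, and put

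$$f(p)=q(p^*)-q(p).$$

The function $f$ is convex, is known up to an additive constant, and is nonnegative at dual feasible points.

All our prices lie in the box $\|p\|_\infty\le2P$, where reduced costs are at most $5P$. The initial vector $p^0$ equals $-2P$ at the nodes $i'$ and 0 elsewhere. Thus $r_e(p^0)\ge P$ on all uncapacitated arcs. The Lipschitz constant of $q$ gives a known number $\Gamma_0\ge\max\{1,f(p^0)\}$ with $\log\Gamma_0=O(\log(NCU))$.

### Parameters

Let $R=\lceil2\log_2N\rceil+1$, and let $\gamma$ be the largest power of two with $\gamma\le1/(480R)$. Put

$$\Gamma_\ell=(1-\gamma/40)^\ell\,\Gamma_0.$$

The algorithm performs *rounds* $\ell=1,\dots,\bar\ell$, where $\bar\ell$ is the first index with $\Gamma_{\bar\ell}\le1/2$. The rounds are grouped into consecutive *epochs* of $R$ rounds.

Let $\sigma_0$ be the largest power of two not exceeding $(1-2\gamma)^{\bar\ell}$. A *scale* is a power of two in $[\sigma_0,8P]$. The number $L$ of scales is $O(\log(NCU))$. With $K$ as in Section 2 and a large constant $c_1$, set

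$$W=\lceil c_1NL\log^2N\rceil,\qquad D_0=2^{21}WL/\gamma,\qquad D=16KRD_0.$$

Let $T$ be the least power of two with $T\ge2K$ and $T^3\ge20D\bar\ell$. Then $\bar\ell=\tilde O(1)$, $D=\tilde O(N)$, and $T=\tilde O(N^{1/3})$.

In place of a logarithmic barrier we use the concave function

$$\beta(r)=\sum_{\text{scales }\sigma}\min\{r/\sigma,1\}.$$

If $0\le r\le5P$ and $\beta'$ is a supergradient of $\beta$ at $r$, then

$$0\le r\beta'\le\beta(r)\le L,\qquad \beta'\ge\frac1{2(r+\sigma_0)}. \tag{12}$$

The last bound comes from the term of the smallest scale that exceeds $r$.

### Covered Arcs and Layers

Round $m$ produces a price vector $p^m$ and, for each scale $\sigma$, a partition $\mathcal P_{m,\sigma}$ of the nodes. We write

$$\|d\|_{(m)}=\sum_{\text{scales }\sigma}\frac{\|d\|_{\mathcal P_{m,\sigma}}}{\sigma}.$$

**Definition 4:** An uncapacitated arc $e$ is *covered by round $m$* if, for some scale $\sigma\le r_e(p^m)$, its ends lie in the same part of $\mathcal P_{m,\sigma}$. It is *known* once a bid has returned it. It is *pending* at the start of a round if it is neither known nor covered by an earlier round of the same epoch.

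For a given pair of nodes, being pending amounts to a known upper threshold on the cost. Pending arcs can therefore be listed.

For round 0, we let $\mathcal P_{0,P}$ have a single part, and we let the other partitions consist of singletons. Then round 0 covers all uncapacitated arcs, and $\|p^*-p^0\|_{(0)}\le6N\le D_0$.

In round $\ell$, the rounds $m\ge0$ with $\ell-2R\le m<\ell$ are called *live*. A *layer* is a triple $(m,\sigma,\tau)$, where $m$ is live and $\sigma\le\tau$ are scales. Its *unit* is $\delta=\tau/(2K)$. Each layer has the following objects:

- An offset variable $o_X$ for each part $X$ of $\mathcal P_{m,\sigma}$.
- A coordinate $(p_i-p_i^{\ell-1}-o_X)/\delta$ for each node $i$, where $X$ is the part containing $i$.
- A link for each uncapacitated arc $e$ that is unknown when the descent starts, has both ends in one part, and satisfies $r_e(p^{\ell-1})\le\tau$. The link goes from the coordinate of the start node of $e$ to that of its end node, and its length is $r_e(p^{\ell-1})/\delta$.

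The variable $z$ consists of $p$ and all the offsets. We write $r_e(z)$ and $f(z)$ for the values at its price part. There are $M=\tilde O(N)$ coordinates, and the links out of a coordinate can be listed by bids of one node.

If a link $(u,v)$ of length $\lambda$ comes from the arc $e$, then for any $\theta$,

$$y_u(z)-y_v(z)\le\lambda+\theta\quad\Longleftrightarrow\quad r_e(z)\ge-\theta\delta. \tag{13}$$

The link constraints are thus $\epsilon$-complementary slackness conditions, with $\epsilon=\theta\delta$.

**Typical Round of the Network Algorithm**

**Step 1:** Give each pair of nodes a fresh uniform priority in $\{1,\dots,Y\}$. List the pending arcs of priority at most $1,2,4,\dots$ in turn. Stop at the first of these bounds at which at least $2W$ arcs have been found in all, or at $Y$. Let $S$ be the set found.

**Step 2:** Write $\Gamma=\Gamma_{\ell-1}$. Choose powers of two $\kappa$ and $\mu$ with

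$$\Gamma/20<\kappa D\le\Gamma/10,\qquad \Gamma/200<16WL\mu\le\Gamma/100.$$

Define

$$\Phi(z)=f(z)-\mu\sum_{e\in S}\beta(r_e(z))$$

if $\|p\|_\infty\le2P$ and $r_e(z)\ge0$ on all uncapacitated arcs known at this point, including those of $S$. Otherwise let $\Phi(z)=\infty$. Run the generic descent from $p^{\ell-1}$ with zero offsets.

**Step 3:** Let $\bar z$ be the average of the $z^t$ with $t\in B$. Let $\hat z$ be the midpoint of $\bar z$ and the last point of the descent, and let $\hat p$ be its price part. Set

$$p^\ell=(1-\gamma)p^{\ell-1}+\gamma\hat p.$$

**Step 4:** For each scale $\sigma$, obtain $\mathcal P_{\ell,\sigma}$ by applying Prop. 2 to the graph of the arcs $e\in S$ with $\sigma\le r_e(p^\ell)<2\sigma$.

After the last round, we list the uncapacitated arcs with $r_e(p^{\bar\ell})\le1/2$. We then find an integer optimal flow on the network formed by these arcs and the capacitated arcs.

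## 4. COMPLEXITY ANALYSIS

We first show that partitions built from the sample $S$ also serve the arcs that were not sampled.

**Lemma 3:** In each round, the following hold with high probability. First, $|S|\le16W$. Second, if $r_e(p^\ell)\ge\sigma_0$ for all $e\in S$, then at most half of the pending arcs are both outside $S$ and not covered by round $\ell$.

**Proof:** Condition on the earlier rounds, and let $\mathcal U$ be the set of pending arcs. Each priority bound selects the arcs of $\mathcal U$ independently with a common probability. By Chernoff bounds, with high probability Step 1 stops at a bound whose expected sample size is at most $8W$, and $|S|\le16W$. Moreover, either $S=\mathcal U$, in which case we are done, or this expected size is at least $W$.

The set of arcs of $\mathcal U$ not covered by round $\ell$ is determined by $L$ partitions of $2N$ nodes, and by the position of $p^\ell$ relative to at most $N^2L$ halfspaces in $\mathbb R^{2N}$. It therefore belongs to a fixed family of at most

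$$(2N)^{2NL}(N^2L+1)^{2N}=e^{O(NL\log N)}$$

sets. Consider a member of the family with at least $|\mathcal U|/2$ arcs, and a priority bound whose expected sample size is at least $W$. The member contains at least $W/4$ sampled arcs, except with probability $e^{-W/16}$. By a union bound, with high probability this holds for all such members and priority bounds.

On the other hand, an uncovered arc of $S$ joins two parts of the partition for its own scale. By Prop. 2, there are $O(LN\log^2N)$ such arcs, which is less than $W/4$ when $c_1$ is large. So the uncovered set has fewer than $|\mathcal U|/2$ arcs. **Q.E.D.**

Call a round *good* if its partitions are as in Prop. 2, the conclusions of Lemma 3 hold, and the conclusions of Prop. 3 hold whenever its assumptions do. Since $2D\bar\ell/T^3\le1/10$, all rounds are good with probability at least $4/5$.

**Lemma 4:** If rounds $1,\dots,\ell$ are good, then Assumptions 1–3 hold in round $\ell$, and:

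(a) $r_e(p^\ell)\ge(1-2\gamma)\,r_e(p^{\ell-1})$ for every uncapacitated arc $e$.

(b) $f(p^\ell)\le\Gamma_\ell$.

(c) $\sum_{m\text{ live}}\|p^\ell-p^{\ell-1}\|_{(m)}\le30\gamma D/K$.

(d) $\|p^*-p^\ell\|_{(\ell)}\le D_0$.

**Proof:** We use induction on $\ell$. Note that (b) and (d) hold for round 0. By (a) for the earlier rounds, every uncapacitated arc has reduced cost at least $\sigma_0$ at $p^0,\dots,p^{\ell-1}$. Thus the link lengths lie in $[0,2K]$, and Assumption 1 holds.

*Assumption 2.* Consider a point $z$ with price part $p^{\ell-1}+d$. The layers with $\tau=\sigma$ give

$$\|y(z)\|_1\ge2K\sum_{m\text{ live}}\|d\|_{(m)}. \tag{14}$$

If the offsets are medians of $d$ on their parts, then summing the geometric series in $\tau$ gives $\|y(z)\|_1\le4K\sum_{m\text{ live}}\|d\|_{(m)}$.

Let $z^*$ consist of $p^*$ and such offsets. A round $m$ that is live now was also live in each of the rounds $m+1,\dots,\ell-1$. So the triangle inequality, with (c) and (d) for the earlier rounds, yields

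$$\|y^*\|_1\le4K\big(2RD_0+2R\cdot30\gamma D/K\big)\le D/2+D/2=D.$$

Since $p^*$ is dual feasible and lies in the box, $\Phi(z^*)$ is finite. By (13), $z^*$ satisfies the required link inequalities.

*Assumption 3.* We claim that every unknown uncapacitated arc $e$ is covered by a live round. If $\ell\le2R$, round 0 is live. Otherwise the live rounds include a whole epoch. By Lemma 3, the number of pending arcs is at least halved in each of its $R$ rounds, so none remains at its end.

Let $e$ be covered by the live round $m$ at scale $\sigma$. By (a),

$$r_e(p^{\ell-1})\ge(1-2\gamma)^{2R}\sigma>\sigma/2.$$

Let $\tau$ be the least scale with $\tau\ge r_e(p^{\ell-1})$. Then $\tau\ge\sigma$, so $e$ has a link in the layer $(m,\sigma,\tau)$. The unit of that layer satisfies $K\delta=\tau/2\le r_e(p^{\ell-1})$.

Now let $z$ be as in Assumption 3, with $\Phi(z)$ finite. Using (13) for the unknown arcs and the definition of $\Phi$ for the known ones, we get

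$$r_e(z)\ge-r_e(p^{\ell-1})\qquad\text{for every uncapacitated arc }e. \tag{15}$$

So the midpoint of $p^{\ell-1}$ and the price part of $z$ is dual feasible. By convexity, $f(z)+f(p^{\ell-1})\ge0$, and hence

$$f(z)\ge-\Gamma. \tag{16}$$

On the domain of $\Phi$, the barrier term $\mu\sum_{e\in S}\beta(r_e(z))$ lies in $[0,\Gamma/100]$. Therefore $\Phi(z^0)-\Phi(z)\le3\Gamma\le60\kappa D$. This proves Assumption 3.

By Lemma 1, inequalities (15) and (16) hold at all points of the descent, and $\Delta\le3\Gamma$.

*Parts (a) and (c).* The point $\hat z$ is a convex combination of points of the descent. So it satisfies (15), which gives (a). By (6), it also satisfies $\|y(\hat z)\|_1\le60D$, and (14) then gives (c).

*Part (b).* For every $t$, convexity and $\Phi(z^*)\le0$ give

$$\langle\xi^t,z^t-z^*\rangle\ge\Phi(z^t)\ge\Phi(z^0)-\Delta.$$

By (8), it follows that $10\Delta\ge\Phi(z^0)-\Gamma/10$. Since $\Phi(z^0)\le\Gamma$, we obtain

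$$\Phi(\hat z)\le\Phi(z^0)-\Delta/2\le0.95\,\Phi(z^0)+0.005\,\Gamma\le0.955\,\Gamma.$$

Thus $f(\hat p)\le0.965\,\Gamma$, and $f(p^\ell)\le(1-0.035\gamma)\Gamma\le\Gamma_\ell$.

*Part (d).* Decompose $\xi^t$ by the sum rule for polyhedral functions. This gives supergradients $\beta_e^t$ of $\beta$ at $r_e(z^t)$, for $e\in S$, such that

$$\langle\xi^t,z^t-z^*\rangle\ge f(z^t)+\mu\sum_{e\in S}\beta^t_e\big(r_e(p^*)-r_e(z^t)\big).$$

By (12) and (16), the right side is at least

$$-1.01\,\Gamma+\frac\mu2\sum_{e\in S}\frac{r_e(p^*)}{r_e(z^t)+\sigma_0}.$$

Average over $t\in B$, and use (8), the bound $\Delta\le3\Gamma$, and the convexity of $1/(r+\sigma_0)$. The result is

$$\sum_{e\in S}\frac{r_e(p^*)}{r_e(\bar z)+\sigma_0}\le\frac{58\,\Gamma}{\mu}\le58\cdot3200\,WL.$$

The arcs of $S$ have nonnegative reduced costs throughout the descent, so $r_e(p^\ell)\ge\gamma\,r_e(\bar z)/2$. Also $r_e(p^\ell)\ge\sigma_0$ by (a). Hence $r_e(\bar z)+\sigma_0\le3r_e(p^\ell)/\gamma$.

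Put $d=p^*-p^\ell$. For $e=(i,j)\in S$ we have $|d_i-d_j|\le r_e(p^*)+r_e(p^\ell)$. Applying (2) at each scale, we conclude that

$$\|d\|_{(\ell)}\le2\sum_{e\in S}\frac{r_e(p^*)+r_e(p^\ell)}{r_e(p^\ell)}\le\frac{6\cdot58\cdot3200\,WL}{\gamma}+32W\le D_0.$$

**Q.E.D.**

### Main Result

**Proposition 5:** Suppose that (LNF) has integer data and an optimal solution. Suppose that the supplies, the $A_c$ capacitated arcs, and the bound $C$ are given explicitly, while the uncapacitated arcs are accessible only through bids.

(a) There is a randomized algorithm that always returns an integer optimal flow. It uses $\tilde O(N^{4/3})$ expected bids and $\tilde O(N^{7/3}+N^{2/3}A_c)$ expected time.

(b) If reverse bids are also allowed, there is such an algorithm that uses $\tilde O(N)$ expected bids of both kinds and $\tilde O(N^2+NA_c)$ expected time.

**Proof:** (a) Suppose all rounds are good, and let $p=p^{\bar\ell}$. By Lemma 4, $p$ is dual feasible and $f(p)\le1/2$. Apply (1) to an integer optimal flow. Every uncapacitated arc that it uses has $r_e(p)\le1/2$. The final network therefore contains an optimal flow.

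*The number of bids.* By Lemmas 2 and 3, the rounds use

$$\tilde O\big(\bar\ell\,(W+(M+D)T+T^4)\big)=\tilde O(N^{4/3})$$

bids. For the final list, note that $0\le r_e(p)\le1/2$ implies $r_e(\lfloor p\rfloor)\in\{0,1\}$. For a fixed integer price vector, each uncapacitated arc has this property independently, with probability at most $2/Y$ over the cost perturbation. So at least $n$ arcs have it with probability at most $(2N^2/Y)^n\le4^{-n}$. There are $(4P+1)^{2N}$ integer vectors in the box. By a union bound, with high probability the final list has $\tilde O(N)$ arcs.

*Removing the chance of error.* We abandon a run if it exceeds these bounds on the number of bids, or if one of its steps cannot be carried out. At the end of a run, we check that the arcs of the final list have $r_e(p)\ge0$, which shows that $p$ is dual feasible. We also check that the flow found has cost less than $q(p)+1$. By (1) and integrality, a flow that passes both checks is optimal. A run succeeds with probability at least $3/4$, and we repeat until one does.

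*Running time.* Preparing and answering a bid takes $\tilde O(N)$ time. The random numbers of a round can be drawn in $\tilde O(N^2T)$ time. These tasks, together with the partitions, take $\tilde O(N^{7/3})$ time in all.

There are $\tilde O(N^{2/3})$ moves. After adding a reference variable fixed at zero, each move minimizes a sum of convex piecewise linear functions of differences of variables, subject to bounds on differences. This is the dual of a minimum cost flow problem with one arc for each breakpoint and each bound. The flows on the latter arcs are the required multipliers. Their infinite capacities can be replaced by a number exceeding the total of all supplies and finite capacities. The problem has $\tilde O(N^{4/3}+A_c)$ arcs.

Within a round, all breakpoints and bounds lie on one dyadic grid, and the slopes are dyadic. After scaling, Prop. 1 returns a solution on the same grid. Each round adds $\tilde O(1)$ bits of precision, so all numbers have $\tilde O(1)$ bits. The moves and the final problem therefore take $\tilde O(N^2+N^{2/3}A_c)$ expected time.

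(b) Use the descent of Prop. 4 in Step 2. The proof of Lemma 4 uses only the monotonicity of $\Phi$ along the descent, Lemma 1, and (8), so it applies unchanged. There are now $\tilde O(N)$ bids and $\tilde O(N)$ moves, and each move has $\tilde O(N+A_c)$ arcs. The random numbers take $\tilde O(N^2)$ time. **Q.E.D.**

## 5. SPECIAL CASES

### Assignment and Transportation Problems

In these problems the upper flow bounds are implied by the supplies and demands, so every arc can be taken as uncapacitated. Proposition 5 solves any feasible instance with $\tilde O(N^{4/3})$ expected bids by the persons or sources. If a bidder names its preferred object without disclosing the cost, binary search recovers the cost with $O(\log(2C))$ further questions, and the bound is unchanged.

### The $k$ Node-Disjoint Shortest Path Problem

In the formulation of [BeC91], Section 4, each intermediate node is split by an arc of unit capacity. These $O(N)$ arcs are known in advance, and they imply the upper bounds on all other arcs. A feasible instance is therefore solved with $\tilde O(N^{4/3})$ expected bids, for every $k$.

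### Bipartite Matching

Give each person a unit supply, and each edge zero cost and no upper bound. Add a sink that absorbs all the supply. Join each object to it by an explicit arc of capacity 1 and cost 0, and each person by an explicit arc of capacity 1 and cost 1. An integer optimal flow then gives a maximum matching.

Since all edge costs are zero, a bid only asks a person for its first neighbor in a given order of the objects. This is the demand query of [Nis21], so we obtain:

**Proposition 6:** A maximum matching in a bipartite graph with $N$ nodes can be found, without error, by a randomized polynomial-time algorithm that makes $O(N^{4/3}\log^{O(1)}N)$ demand queries in expectation.

### Additional Comments

The capacitated arcs cannot be hidden in the same way. An optimal flow may have to saturate $\Omega(N^2)$ arcs of unknown capacities, while a bid describes only one arc.

For the same reason, $\Omega(N)$ bids are needed for the assignment problem, so the count in Prop. 5(b) is optimal up to logarithmic factors. Without reverse bids, we do not know whether the exponent $4/3$ can be lowered, or whether it can be attained deterministically.
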